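# SPATIAL PREDICTION OF A UNIFORM MARK FROM DISTANCES ALONE: HOW MUCH AN ISOTROPIC ESTIMATOR CAN GAIN FROM THE PARAMETRIC MODEL

Claude

*Autonomous unpublished manuscript*

A planar Poisson process with intensity of order $n$ carries independent marks, uniformly distributed between two unknown fields. The fields have known Hölder smoothness $\beta$ and their difference is bounded away from zero. We estimate the mean mark at an interior location, using only the marks and the distances of the points to that location. The minimax exponent of the root mean squared error is (i) $\beta/(\beta+2)$ for $\beta\le1$, (ii) $2\beta/(3\beta+3)$ for $1<\beta<3+\sqrt6$ and (iii) $(3\beta-1)/(5\beta)$ for $\beta\ge3+\sqrt6$. In cases (i) and (ii) the pointwise and the integrated risk are determined up to constants. In case (iii) the pointwise risk is determined up to a logarithmic factor. For $\beta=2$ the rate is $n^{-4/9}$, whereas the record-weighted midrange of Mrkvička, Goreaud and Chadœuf cannot improve on $n^{-1/3}$ with any non-random bandwidth.

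*Keywords:* marked Poisson process, mean mark estimation, uniform marks, distance-based estimator, minimax rate

*Classification:* 62M30, 62G05, 62G20

## 1. INTRODUCTION

When the marks of a point process follow a parametric law whose parameters vary in space, one expects the model to help in predicting the mean mark. Mrkvička, Goreaud and Chadœuf [9] examined this for marks uniform on $[A(x),B(x)]$, a model they applied to tree heights. For identically distributed marks the gain is large, since the midrange of $n$ marks has error of order $1/n$. For location-dependent marks they found the local midrange not robust, and replaced it by an estimator $m_4$ which weights the successive records met at increasing distance from $x$. In their simulations the mean integrated squared error of $m_4$ was still between 0.74 and 1.07 times that of the Nadaraya–Watson estimator.

This contrasts with the theory of boundary regression ([3, 4, 7, 8]). For twice differentiable fields in the plane, a plane fitted above the data has error of order $n^{-1/2}$ ([4]), against $n^{-1/3}$ for kernel averaging. Such a fit needs the direction from $x$ to each point. The estimator $m_4$ uses only distances. So does every estimator built from isotropic kernels or nearest-neighbour ranks at $x$, however non-linear it is in the marks. We ask how much of the advantage of the uniform model is available to this whole class.

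The closest result that we know is due to Cattaneo, Titiunik and Yu [2]. They showed that distance-based regression estimators are limited to the uniform rate $n^{-1/4}$, up to logarithms, along an irregular boundary of the design region. Their obstruction comes from the geometry of the design. Ours is present at interior locations of a stationary process with known intensity.

The pairs (distance, mark) also form a one-dimensional regression with a non-sharp frontier, a subject treated in [5, 7]. Those results do not answer the question. Here the sharpness changes as the distance tends to zero, and the frontier need not be twice differentiable even when $B$ is a polynomial.

We show that discarding the directions costs nothing in rate for $\beta\le1$ and a power of $n$ for every $\beta>1$. There is a second transition at $\beta=3+\sqrt6$, where the hardest location moves from an ordinary slope of $B$ to the flank of a ridge. The exponent never reaches $3/5$. Section 2 states the theorem and constructs the estimator. Sections 3 and 4 treat the slope and the ridge, which give the lower bounds. The estimator $m_4$ is analysed in Section 3.

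## 2. GENERAL CASE

### 2.1. Statistical framework

Let $W\subset\mathbb R^2$ be bounded, open and convex, and let $W_0\subset W$ be a closed disc. Fix $\beta>0$ and $L\ge2$, and put $k=\lceil\beta\rceil-1$. Let $\|F\|_\beta$ be the largest of the sup norms on $W$ of the partial derivatives of $F$ of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. The parameter set $\Theta$ consists of the triples $\theta=(A,B,\lambda)$, with $\lambda$ measurable, such that
$$\|A\|_\beta\le L,\qquad \|B\|_\beta\le L,\qquad B-A\ge1/L,\qquad 1/L\le\lambda\le L.$$
The points $x_i$ form a Poisson process on $W$ with intensity $n\lambda$. Given the points, the marks $l_i$ are independent and uniform on $[A(x_i),B(x_i)]$. The mean mark is $m=(A+B)/2$.

An estimator $\hat m(x)$ is *distance-based* if it is a measurable function of $x$ and of the point process $N$ of the pairs $(r_i,l_i)$, where $r_i=|x_i-x|$. It may depend on $n$, $\beta$ and $L$.

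When $x\in W_0$ is fixed we take it as the origin, and we identify $\mathbb R^2$ with $\mathbb C$. Fix $r_0\in(0,1)$ smaller than the distance from $W_0$ to $\partial W$. On $\{r\le r_0\}$ the process $N$ is Poisson with mean measure $n\mu_\theta$, where
$$\mu_\theta(\mathrm dr,\mathrm dl)=r\,\mathrm dr\,\mathrm dl\int_0^{2\pi}\frac{\lambda\,\mathbf 1\{A\le l\le B\}}{B-A}(re^{\mathrm i\phi})\,\mathrm d\phi.\tag{1}$$

Throughout, $n$ is large. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $\beta,L,W,W_0$.

### 2.2. Problem description and main result

With infima over distance-based estimators, the minimax pointwise and integrated risks are
$$\mathcal R_n(x)=\inf_{\hat m}\sup_{\Theta}\mathbb E(\hat m(x)-m(x))^2,\qquad \mathcal I_n=\inf_{\hat m}\sup_{\Theta}\int_{W_0}\mathbb E(\hat m(x)-m(x))^2\,\mathrm dx.$$
Put $\beta^*=3+\sqrt6$ and
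$$\gamma=\begin{cases}\beta/(\beta+2),&0<\beta\le1,\\ 2\beta/(3\beta+3),&1<\beta<\beta^*,\\ (3\beta-1)/(5\beta),&\beta\ge\beta^*.\end{cases}\tag{2}$$
For $\beta>1$, $\gamma$ is the smaller of the last two expressions.

**Theorem 2.1.** Let $x\in W_0$.

(a) If $\beta<\beta^*$, then $\mathcal R_n(x)\asymp\mathcal I_n\asymp n^{-2\gamma}$.

(b) If $\beta\ge\beta^*$, then
$$c\,n^{-2\gamma}(\log n)^{-2(\beta-1)/(5\beta)}\le\mathcal R_n(x)\le C\,n^{-2\gamma}(\log n)^{2\gamma}.$$

The lower bounds remain valid when it is known that $\lambda\equiv1$ and $A\equiv0$.

The rest of this section proves the upper bounds. Changing the sign of the marks exchanges the roles of $A$ and $B$, so it suffices to estimate $B(0)$. Put
$$\delta=\frac{\log n}{n},\qquad \varepsilon=\begin{cases}n^{-\gamma},&\beta<\beta^*,\\ \delta^{\gamma},&\beta\ge\beta^*,\end{cases}\qquad h=\varepsilon^{1/\beta}.$$
From (2),
$$nh^2\varepsilon\min\{1,\sqrt{\varepsilon/h}\}\ge1,\qquad\text{and}\qquad \delta^{3/2}\varepsilon^{-5/2}\le\delta^{1/(2\beta)}\ \text{ if }\beta>2.\tag{3}$$
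The first relation is an equality when $\beta<\beta^*$.

### 2.3. Extremes of a polynomial on circles

Write $F^+(r)=\max_{|u|=r}F(u)$ and $F^-(r)=\min_{|u|=r}F(u)$. The data will locate these two curves for the Taylor polynomial of $B$. We first study how well they determine its value at the origin.

In this subsection $P$ and $P'$ are polynomials on $\mathbb R^2$ of degree at most $k$ with coefficients in $[-L-1,L+1]$. Primes never denote derivatives. Let $g(P)=|\nabla P(0)|$. After a rotation, the quadratic part of $P$ is $a|u|^2+\kappa(P)(u_1^2-u_2^2)$ with $\kappa(P)\ge0$. Put
$$\Omega_P(r)=g(P)r+\kappa(P)r^2+r^3.$$
An inequality holds *at scale $R$* if it holds on a subset of $[R/2,R]$ of measure at least $R/4$.

We use the Remez inequality ([1]) in the following form. If a univariate polynomial $p$ has degree at most $d$, and $E\subset[0,R]$ has measure at least $R/64$, then $\sup_{[-R,R]}|p|\le C_d\sup_E|p|$.

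**Lemma 2.2.** Let $0<r\le1$.

(a) $P^+(r)-P^-(r)+r^3\asymp\Omega_P(r)$ and $|P^+(r)-P(0)-ar^2|\le C\Omega_P(r)$.

(b) For $t>0$, each of the sets $\{\phi:|P(re^{\mathrm i\phi})-P^\pm(r)|\le t\}$ has measure at least $c\min\{1,\sqrt{t/\Omega_P(r)}\}$.

(c) There is $c_0>0$ such that, if
$$0<\varrho\le1\quad\text{and}\quad\kappa(P)\varrho+\varrho^2\le c_0\,g(P),\tag{4}$$
then $P^+$ extends from $[0,\varrho)$ to a holomorphic function on $\{|r|<\varrho\}$ bounded by $C$.

*Proof.* (a) On the circle, $|P-P(0)-ar^2|\le C\Omega_P(r)$. Conversely, the first two non-constant Fourier coefficients have moduli $g(P)r/2+O(r^3)$ and $\kappa(P)r^2/2+O(r^3)$, and they are bounded by the oscillation.

(b) Bernstein's inequality for trigonometric polynomials gives $|\partial_\phi^2P|\le k^2(P^+-P^-)$. Apply Taylor's formula at an extremum.

(c) Rotate the gradient onto the first axis and write
$$P(r\cos\phi,r\sin\phi)=P(0)+ar^2+g(P)\,r\,\{\cos\phi+e(r,\phi)\}.$$
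The function $e$ is entire, and $|e|\le Cc_0$ for complex $|r|<\varrho$ and $|\operatorname{Im}\phi|\le2$. For small $c_0$, Rouché's theorem shows that $-\sin\phi+\partial_\phi e$ has exactly one zero $\phi(r)$ in $|\phi|<1$. It is simple, hence holomorphic in $r$. For real $r>0$ the maximizing angle lies in $(-1,1)$, so it equals $\phi(r)$. □

**When the gradient dominates.** The use of valency in the next proof is borrowed from the theory of Bernstein inequalities for algebraic functions ([10]).

**Lemma 2.3.** There is $M_1\ge4$ with the following property. If $P$ and $P'$ both satisfy (4) with $\varrho=M_1R$, and $|P^+-P'^+|\le\zeta$ at scale $R$, then $|P(0)-P'(0)|\le C\zeta$.

*Proof.* The function $f(z)=(P^+-P'^+)(\varrho z)=\sum f_jz^j$ is holomorphic in the unit disc, and we may assume that it is not constant. By the Tarski–Seidenberg theorem, its graph over $(0,1)$ lies in the zero set of a non-zero polynomial of degree at most $d=d(k)$. By analyticity, some irreducible factor $G$ satisfies $G(z,f(z))=0$ on the disc. No $G(\cdot,w)$ vanishes identically, since otherwise $f\equiv w$. Thus $f$ takes each value at most $d$ times.

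Cartwright's theorem ([6, Chapter 2]) states that such a function satisfies $|f(z)|\le C_d\nu(1-|z|)^{-2d}$, where $\nu=\max_{j\le d}|f_j|$. Let $T=\sum_{j\le d}f_jz^j$, and let $\|\cdot\|$ be the sup norm on $[0,1/M_1]$. With constants depending only on $d$,
$$\|f-T\|\le C\nu M_1^{-d-1},\qquad\|T\|\ge c\nu M_1^{-d}.$$
The Remez inequality gives $\|T\|\le C\zeta+C\|T\|/M_1$. For large $M_1$ we obtain $|f(0)|\le\|T\|\le C\zeta$. □

**When the curvature dominates.** Near a ridge, $P^+$ cannot be extrapolated to zero. The missing information comes from $P^-$ at a larger scale, where a lower accuracy is enough.

**Lemma 2.4.** Let $\beta>2$ and $C_1\ge1$. There are $\Lambda_0\ge M_2\ge1$ and $C$, depending also on $C_1$, with the following property. Let $s,\kappa>0$, $\Lambda\ge\Lambda_0$ and $\zeta=\kappa s^2\Lambda^{-4}$, and suppose that

- $R:=\Lambda s\le\min\{1,C_1\kappa\Lambda^{-1/\beta}\}$,
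- $\kappa(P),\kappa(P')\in[\kappa/C_1,C_1\kappa]$ and $g(P),g(P')\le C_1\kappa s$,
- $|P^+-P'^+|+|P^--P'^-|\le C_1\Lambda\zeta$ at scale $R$,
- $|P^+-P'^+|\le C_1\zeta$ at scale $M_2s$.

Then $|P(0)-P'(0)|\le C\zeta$.

*Proof.* Until the last line, constants do not depend on $M_2$ or $\Lambda$.

*Step 1: separation of variables.* We remove the mixed monomials of $P$ by the classical normal form procedure, using maps which preserve every circle. Put $\tau=\Lambda^{-1/\beta}$, $K=\lceil6\beta\rceil$ and $Q(v)=v_1^2-v_2^2$. For polynomials, $O(\cdot)$ refers to the sum of the absolute values of the coefficients. After a rotation,
$$P(Rv)=P(0)+aR^2|v|^2+\kappa(P)R^2F(v),$$
where
$$F=Q+O(\tau),\qquad F(0)=0,\qquad|\nabla F(0)|\le C/\Lambda.\tag{5}$$

Suppose that the mixed monomials of $F$ sum to $4v_1v_2\psi(v)$ with $\psi=O(\tau^j)$. Initially this holds with $j=1$. Define the polynomial map $\Psi(v)=v\sum_{q=0}^K(\mathrm i\psi(v))^q/q!$. Since $\partial_\phi Q=-4v_1v_2$,
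$$F\circ\Psi=F-4v_1v_2\psi+O(\tau^{j+1}).$$
So $F\circ\Psi$ again satisfies (5), and its mixed part is $O(\tau^{j+1})$. The map $v\mapsto e^{\mathrm i\psi(v)}v$ sends each circle about the origin onto itself, and it differs from $\Psi$ by at most $C\tau^K$ on the unit disc. Hence $|(F\circ\Psi)^\pm-F^\pm|\le C\tau^K$ on $[0,1]$.

Repeat this step $K$ times, delete the remaining mixed part, and return to the variable $u=Rv$. Note that $\kappa R^2\tau^K\le\zeta$. We obtain a polynomial $\bar P$ of bounded degree, which is a function of $u_1$ plus a function of $u_2$, with
$$\bar P(0)=P(0),\qquad|\bar P^\pm-P^\pm|\le C\zeta\ \text{ on }[0,R].$$

By (5), the final $F$ satisfies $|F-Q|\le C(|v|/\Lambda+\tau|v|^2)$ on the unit disc. Therefore, on a circle of radius $r\in[M_2s/2,R]$, every maximizer of $\bar P$ is within $\vartheta r$ of $(\pm r,0)$ and every minimizer is within $\vartheta r$ of $(0,\pm r)$, where
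$$\vartheta=C(1/M_2+\tau)^{1/2}.$$
Large $M_2$ and $\Lambda_0$ make $\vartheta$ as small as we need. Construct $\bar P'$ in the same way. All these properties survive a change of sign of either variable in either polynomial.

*Step 2: scale $R$.* For each $r$ choose a maximizer and a minimizer of both polynomials. There are 16 possible patterns of signs. After reflections, the following therefore holds for $r$ in a set of measure at least $R/64$: the maximizers are near $(r,0)$, the minimizers are near $(0,r)$, and $|\bar P^\pm-\bar P'^\pm|\le C\Lambda\zeta$.

Write $\Delta=\bar P-\bar P'=p(u_1)+q(u_2)$ with $q(0)=0$, and let $\|\Delta\|$ be its sup norm on $|u|\le R$. Since the degree is bounded, $|\nabla\Delta|\le C\|\Delta\|/R$ there. If $u$ and $u'$ are the maximizers of $\bar P$ and $\bar P'$, then
$$\Delta(u')\le\bar P^+(r)-\bar P'^+(r)\le\Delta(u).\tag{6}$$
Thus $|\Delta(r,0)|\le C\Lambda\zeta+C\vartheta\|\Delta\|$ on our set. The minimizers give the same bound for $|\Delta(0,r)|$. As $\Delta(u)=\Delta(u_1,0)+\Delta(0,u_2)-\Delta(0,0)$, the Remez inequality yields $\|\Delta\|\le C\Lambda\zeta+C\vartheta\|\Delta\|$. Hence $\|\Delta\|\le C\Lambda\zeta$, and
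$$|q(t)|\le C\Lambda\zeta|t|/R=C\zeta|t|/s,\qquad|t|\le R.$$

*Step 3: scale $M_2s$.* Now reflect only the variable $u_1$, which changes neither $q$ nor $p(0)$. We can arrange that, on a subset of $[M_2s/2,M_2s]$ of measure at least $M_2s/16$, both maximizers are near $(r,0)$ and $|\bar P^+-\bar P'^+|\le C\zeta$. Let $\|p\|$ be the sup norm on $[-M_2s,M_2s]$. On this subset, (6) gives $|p(r)|\le CM_2\zeta+C\vartheta\|p\|$. The Remez inequality then gives $\|p\|\le CM_2\zeta$. Finally, $p(0)=P(0)-P'(0)$. □

### 2.4. Asymptotic behaviour of the estimator

Let $\mathcal P_n$ be the set of polynomials of Section 2.3 with coefficients in $n^{-1}\mathbb Z$. For $\theta\in\Theta$, let $P_\theta\in\mathcal P_n$ be the Taylor polynomial of $B$ at the origin with rounded coefficients. Then
$$|B(u)-P_\theta(u)|\le C(|u|^\beta+1/n),\qquad|u|\le r_0.\tag{7}$$

**Extrapolation of ring maxima.** Put $D=\lceil2\beta\rceil$. Cut $[h/2,h]$ into $2D+1$ equal intervals and keep every second one, obtaining $I_0,\dots,I_D$. For a univariate polynomial $p$ of degree at most $D$ let
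$$G_j(p)=\max\{l_i-p(r_i):r_i\in I_j\}.$$
Let $\hat p$ be the first polynomial with rational coefficients, in a fixed enumeration, which minimizes $\max_j|G_j(p)|$ to within $1/n$. Let $\tilde B$ be $\hat p(0)$ truncated to $[-L,L]$, with $\tilde B=0$ if some ring is empty. The analysis through block maxima follows the usual pattern of boundary regression ([3, 7]).

**Lemma 2.5.** If $\beta\le2$, or if $g(P_\theta)>\sqrt h$, then $\mathbb E(\tilde B-B(0))^2\le C\varepsilon^2$.

*Proof.* Let $P=P_\theta$. There is a polynomial $p_0$ of degree at most $D$ with $|P^+-p_0|\le C\varepsilon$ on $[0,h]$. For $\beta\le2$, take $p_0(r)=P^+(r)=P(0)+g(P)r$. Otherwise Lemma 2.2(c) applies with $\varrho=c\sqrt h$, and the Taylor polynomial of $P^+$ has error at most $C(h/\varrho)^{D+1}\le Ch^\beta$.

By the intermediate value theorem, $p_0-\hat p$ takes the value $G_j(\hat p)-G_j(p_0)$ somewhere in $I_j$. Lagrange interpolation at these separated points gives
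$$|\tilde B-B(0)|\le C\varepsilon+C\max_j|G_j(p_0)|$$
when no ring is empty.

By (7), $G_j(p_0)\le C\varepsilon$. For $t\le c$, formula (1) and Lemma 2.2(b) show that the expected number of pairs with $r_i\in I_j$ and $l_i\ge p_0(r_i)-C\varepsilon-2t$ is at least $cnh^2t\min\{1,\sqrt{t/h}\}$. Take $t=y\varepsilon$ and use (3). This gives
$$\mathbb P(|\tilde B-B(0)|>Cy\varepsilon)\le Ce^{-cy},\qquad1\le y\le c/\varepsilon,$$
where empty rings are included in the exceptional event. Since the error never exceeds $2L$, integration finishes the proof. □

If directions are observed, the rings can be replaced by squares of side $ch$ around a $(k+1)\times(k+1)$ grid, and $p$ by a bivariate polynomial of degree $k$. With $p_0=P_\theta$ and $h=n^{-1/(\beta+2)}$, the same proof gives the familiar rate $n^{-\beta/(\beta+2)}$.

**A confidence interval for small gradients.** Let $\beta>2$. We compare observed and expected counts on finitely many sets, in the spirit of minimum distance estimation ([12]). For $P,P'\in\mathcal P_n$, $R,t\in n^{-1}\mathbb Z\cap(0,r_0]$ and integers $|j|\le3$, define
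$$E^\pm=\{r\in[R/2,R]:\pm(P^\pm(r)-P'^\pm(r))>5t\},$$
$$S_j^\pm=\{(r,l):r\in E^\pm,\ jt<l-P^\pm(r)\le(j+1)t\}.$$
There are at most $n^C$ sets $S_j^\pm$. Call $\theta\in\Theta$ *accepted* if
$$\big|\sqrt{N(S)/n}-\sqrt{\mu_\theta(S)}\big|<C_0\sqrt\delta\quad\text{for all these sets }S.$$
Chernoff's bound for a Poisson variable $Z$ gives $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|\ge y)\le2e^{-y^2}$. So we can fix $C_0$ such that the true parameter is accepted with probability at least $1-n^{-2}$.

In the next two lemmas, $\theta$ and $\theta'=(A',B',\lambda')$ are both accepted. We write $P,\mu,g,\kappa,\Omega$ for $P_\theta,\mu_\theta,g(P_\theta),\kappa(P_\theta),\Omega_{P_\theta}$, and use primes for $\theta'$.

**Lemma 2.6.** Let $\sqrt\delta\le R\le c$ and $z=\delta/R^2$. The inequalities
$$|P^+-P'^+|\le C\big(\Omega(R)^{1/3}z^{2/3}+z+R^\beta\big),\tag{8}$$
$$|P^--P'^-|\le C\big(\Omega(R)^{1/2}z^{1/2}+z+R^\beta\big)\tag{9}$$
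hold simultaneously at scale $R$. Moreover,
$$\Omega(R)+z+R^\beta\asymp\Omega'(R)+z+R^\beta.\tag{10}$$

*Proof.* We first prove (8) and (9) with $\omega=\Omega(R)+\Omega'(R)$ in place of $\Omega(R)$. We show that four exceptional sets each have measure at most $R/20$. This leaves room to round $R$ to the grid $n^{-1}\mathbb Z$, so we assume that $R$ lies on it.

For each inequality let $t$ be a large constant $C_*$ times its bracket, rounded up to the grid. By (7), $|B-P|\le t$ and $|B'-P'|\le t$ on $|u|\le R$. We may assume that $t$ is below a small constant, since otherwise the inequality is trivial.

*The maximum.* For $r\in E^+$ we have $B'<P^+(r)-4t$ on the whole circle. Hence $\mu'(S_{-3}^+)=0$, and acceptance gives $\mu(S_{-3}^+)\le C\delta$. At the angles where $P\ge P^+(r)-t$, the strip $S_{-3}^+$ lies between $A$ and $B$. By Lemma 2.2(b),
$$|E^+|\,Rt\min\{1,\sqrt{t/\omega}\}\le C\delta.$$
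Thus $|E^+|\le CR/C_*\le R/20$. The same holds with $\theta$ and $\theta'$ exchanged.

*The minimum.* The bracket in (8) is at most twice that in (9), so the first part gives $|B(0)-B'(0)|\le C(t+R)$. As $t$ and $R$ are small, the strips $S_{-2}^-$ and $S_2^-$ lie above both $A$ and $A'$. Both strips lie below $B'$, because $B'>P^-(r)+4t$ for $r\in E^-$. Therefore $\mu'(S_{-2}^-)=\mu'(S_2^-)$, whatever $\lambda'$ is. Each strip has $\mu$-measure at most $CR^2t$, so acceptance gives
$$\mu(S_{-2}^-)-\mu(S_2^-)\le C\sqrt{\delta R^2t}.$$
On the other hand, $S_{-2}^-$ lies below $B$ at all angles, while $S_2^-$ lies above $B$ at the angles where $P\le P^-(r)+t$. The difference is thus at least $c|E^-|Rt\min\{1,\sqrt{t/\omega}\}$. It follows that $|E^-|\le CR/\sqrt{C_*}\le R/20$, and again we may exchange $\theta$ and $\theta'$.

At a radius where both bounds hold, Lemma 2.2(a) gives
$$\Omega'(R)\le C\big(\Omega(R)+\sqrt{\omega z}+z+R^\beta\big).$$
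Young's inequality and symmetry yield (10). Inserting (10) into the two bounds and using Young's inequality again replaces $\omega$ by $\Omega(R)$. □

**Lemma 2.7.** If $g\le\sqrt h$, then $|B(0)-B'(0)|\le C\varepsilon$.

*Proof.* By (7) it suffices to bound $|P(0)-P'(0)|$. The function $(\Omega(r)+\varepsilon)/r^4$ decreases from $\infty$ to $0$. Define $s$ by
$$\delta^2(\Omega(s)+\varepsilon)=\varepsilon^3s^4.\tag{11}$$
Then $s^2\ge\delta/\varepsilon$. Also $s=o(h)$, because $\Omega+\varepsilon\le Ch^{3/2}$ on $[0,h]$, whereas $\varepsilon^3h^4\ge h/n^2$ by (3). Again by (3),
$$\frac{s^3}{\Omega(s)+\varepsilon}=\frac{\delta^2}{\varepsilon^3s}\le\delta^{3/2}\varepsilon^{-5/2}\to0.\tag{12}$$
These limits are uniform in $\theta$. For $s\le R\le h$ each term in the bracket of (8) is at most $\varepsilon$, so
$$|P^+-P'^+|\le C\varepsilon\ \text{ at scale }R,\qquad\Omega(R)+\varepsilon\asymp\Omega'(R)+\varepsilon.\tag{13}$$
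Put $T=gs+\kappa s^2$. We choose a large constant $M$, and then a constant $M_3\ge M$ which is large in terms of $M$.

*Case 1: $T\le M_3\varepsilon$.* By (12) and (13), $\Omega(s)+\Omega'(s)\le CM_3\varepsilon$. By Lemma 2.2(a), $P^+-P'^+$ is within $CM_3\varepsilon$ of a quadratic polynomial on $[0,s]$. The claim follows from (13) and the Remez inequality.

*Case 2: $T>M_3\varepsilon$ and $g\ge M\kappa s$.* Here $\varepsilon\le2gs/M$, and $s^3=o(gs)$ by (12). Constants in this case do not depend on $M$. From (13) at $R=Ms$ we get $\kappa'M^2s^2\le CMgs$, that is, $\kappa's\le Cg/M$. From (13) at $R=s$ we then get $g\le Cg'+Cg/M$, so $g'\ge cg$. For large $M$, both polynomials therefore satisfy (4) with $\varrho=M_1s$. Lemma 2.3 and (13) give the claim.

*Case 3: $T>M_3\varepsilon$ and $g<M\kappa s$.* Constants may now depend on $M$, but not on $M_3$. By (12), $\Omega(s)+\varepsilon\asymp\kappa s^2$. Put
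$$\Lambda=(\kappa s^2/\varepsilon)^{1/4}\ge\{M_3/(M+1)\}^{1/4},\qquad R=\Lambda s,\qquad z=\delta/R^2.$$
Equation (11) becomes $\delta\Lambda^2\asymp\varepsilon s^2$. Hence
$$\kappa R^2=\varepsilon\Lambda^6,\qquad z\asymp\varepsilon\Lambda^{-4},\qquad\sqrt{\kappa\delta}\asymp\varepsilon\Lambda,\qquad \frac R\kappa=\frac{s^3}{\varepsilon\Lambda^3}\asymp\delta^{3/2}\varepsilon^{-5/2}.$$

By (3), $R\le C\kappa\delta^{1/(2\beta)}$. In particular $R\to0$, and $R^\beta\le C\sqrt{\kappa\delta}\le C\varepsilon\Lambda$. Since $\Lambda^6\le C/\varepsilon\le C/\delta$, we also have $R\le C\kappa\Lambda^{-1/\beta}$. Thus $\Omega(R)\asymp\kappa R^2$, and the right-hand sides of (8) and (9) are at most $C\varepsilon\Lambda$.

From (13) at radius $s$ we get $g'\le C\kappa s$ and $\kappa'\le C\kappa$. Dividing (10) at radius $R$ by $R^2$ then gives
$$\kappa\le C\kappa'+C\kappa(\Lambda^{-1}+\Lambda^{-1/\beta}+\Lambda^{-5}).$$
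So $\kappa'\ge c\kappa$ when $M_3$ is large. Together with (13) at radius $M_2s$, this verifies the four hypotheses of Lemma 2.4 with $\zeta=\varepsilon$ and with $C_1$ independent of $M_3$. Choosing $M_3$ so large that $\Lambda\ge\Lambda_0$ completes the proof. □

**Proof of the upper bounds in Theorem 2.1.** For $\beta\le2$ use $\tilde B$ and Lemma 2.5.

For $\beta>2$, let $J$ be the smallest closed interval containing $B'(0)$ for all accepted $\theta'$, with $J=[-L,L]$ if there is none. This is measurable in $(x,N)$. Indeed, $J$ depends on finitely many counts, and for fixed counts and $\theta'$ acceptance is an open condition on $x$. Let $\hat B$ be the point of $J$ nearest to $\tilde B$.

When the true parameter is accepted, $B(0)\in J$, so
$$|\hat B-B(0)|\le\min\{|\tilde B-B(0)|,\ |J|\}.$$
Apply Lemma 2.5 if $g(P_\theta)>\sqrt h$, and Lemma 2.7 otherwise. In both cases $\mathbb E(\hat B-B(0))^2\le C\varepsilon^2+Cn^{-2}$, uniformly over $\Theta$ and $W_0$. □

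## 3. EXAMPLE WHEN THE FIELD IS A SLOPE

In this section and the next, $\lambda\equiv1$, $A\equiv0$ and $1/2\le B\le3/2$. For a set of angles, $|\cdot|$ denotes normalized measure, and $0/0=0$. Put $Y=r\cos\phi$. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ which equals $1$ on $|u|\le1/2$ and vanishes on $|u|\ge1$. We use the methods of Le Cam and Assouad ([11, Chapter 2]).

**Lemma 3.1.** Let $B_0=B_1$ outside the disc $|u|\le R$, where $R\le r_0$. Suppose that measurable families of sets of angles $U=U(r,l)$ and $V=V(r,l)$ satisfy $U\subset\{\phi:B_j(re^{\mathrm i\phi})\ge l\}\subset V$ for $j=0,1$. Put
$$H=n\int_0^R\!\!\int_0^{3/2}\frac{|V\setminus U|^2}{|V|}\,\mathrm dl\;r\,\mathrm dr+nR^2\|B_0-B_1\|_\infty^2.$$
For every distance-based estimator of $m(0)$, the mean squared errors under $B_0$ and $B_1$ sum to at least $c\,e^{-CH}(B_0(0)-B_1(0))^2$.

*Proof.* Let $p_j(r,l)$ be the angular integral in (1) and $E_j=\{\phi:B_j\ge l\}$. For $l\ge0$,
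$$|p_0-p_1|\le C|E_0\triangle E_1|+C\|B_0-B_1\|_\infty|E_0\cap E_1|,\qquad p_0+p_1\ge c|E_0\cup E_1|.$$
Moreover $|E_0\cup E_1|\ge|E_0\triangle E_1|+|U|$, and $t\mapsto t^2/(t+|U|)$ is increasing. Therefore
$$(\sqrt{p_0}-\sqrt{p_1})^2\le\frac{(p_0-p_1)^2}{p_0+p_1}\le C\frac{|V\setminus U|^2}{|V|}+C\|B_0-B_1\|_\infty^2.$$
The Hellinger affinity of the two Poisson laws is
$$\exp\Big\{-\frac n2\iint(\sqrt{p_0}-\sqrt{p_1})^2\,r\,\mathrm dr\,\mathrm dl\Big\}\ge e^{-CH}.$$
The sum of the two error probabilities of any test is at least half the squared affinity, which gives the claim. □

**Lemma 3.2.** For $\xi>0$ let $f(y)=|\{\phi:|Y-y|\le\xi\}|$. Then
$$\int\frac{f(y)^2\,\mathrm dy}{|\{Y\ge y-\xi\}|}\le C\xi\min\{1,\sqrt{\xi/r}\},\qquad\int f(y)^2\,\mathrm dy\le C\frac{\xi^2}r\log\Big(2+\frac r\xi\Big).$$

*Proof.* The density of $Y$ is $1/(\pi\sqrt{r^2-y^2})$. So $f$ vanishes for $|y|>r+\xi$, and
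$$f(y)\le C\xi\,\{r(\big||y|-r\big|+\xi)\}^{-1/2}.$$
This gives the second bound.

The first integrand is at most $f$, and $\int f=2\xi$, so we may assume $\xi\le r$. For $y\le0$ the denominator is at least $1/2$ and $f\le C\sqrt{\xi/r}$. For $|y-r|\le\xi$ the integrand is at most $C\sqrt{\xi/r}$. For $0\le y\le r-\xi$ the denominator is at least $c\sqrt{(r-y)/r}$, so the integrand is at most $C\xi^2r^{-1/2}(r-y)^{-3/2}$. Each range contributes at most $C\xi^{3/2}r^{-1/2}$. □

**Proof of the lower bounds in Theorem 2.1(a).** Let $u^{(j)}$ be the points of a square grid with spacing $3h$. For $\sigma_j\in\{0,1\}$ put
$$B_\sigma(u)=1+bu_1+b\varepsilon\sum_j\sigma_j\,\chi\big((u-u^{(j)})/h\big).$$
As $\varepsilon=h^\beta$, these fields are admissible for a small fixed $b>0$.

Let $x\in W_0$ be within $h/2$ of $u^{(j)}$, and take two sequences which differ only in $\sigma_j$. The two fields differ by $b\varepsilon$ at $x$ and agree at distances above $2h$ from $x$. Both are within $b\varepsilon$ of the same plane. Lemma 3.1, centred at $x$, therefore applies with $U=\{Y>y+\varepsilon\}$ and $V=\{Y\ge y-\varepsilon\}$, where $y$ is an affine function of $l$ with slope $1/b$. By Lemma 3.2 and equality in (3),
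$$H\le Cnh^2\varepsilon\min\{1,\sqrt{\varepsilon/h}\}=C.$$
Hence the mean squared error at $x$, averaged over $\sigma$, is at least $c\varepsilon^2$.

Placing a grid point at $x$ gives the bound for $\mathcal R_n(x)$. The locations within $h/2$ of the grid fill a fixed proportion of $W_0$, so integration gives the bound for $\mathcal I_n$. □

**The record-weighted estimator.** Let $r_1$ be the smallest distance, and let $\operatorname{mid}(r)$ be the midrange of the marks within distance $r$. The estimator $m_4$ of [9], with Gaussian weights of bandwidth $w$, multiplies each increment of the running maximum and minimum by $\exp\{-(r_i^2-r_1^2)/(2w^2)\}$. The nearest point is understood to contribute its own mark. Summation by parts gives
$$m_4=\int_0^\infty\operatorname{mid}\Big(\sqrt{r_1^2+2w^2y}\Big)e^{-y}\,\mathrm dy.\tag{14}$$
We set $m_4=0$ for an empty sample.

**Proposition 3.3.** Let $B(u)=1+bu_1$ with a small fixed $b>0$. There is $c>0$, depending also on $b$, such that for large $n$
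$$\inf_{w>0}\mathbb E(m_4-m(0))^2\ge c\,n^{-2/3}.$$

*Proof.* Here $m(0)=1/2$. Write $l_i=B(x_i)U_i$ with independent standard uniform $U_i$, and put $r_*=C_*n^{-1/3}$ with $C_*$ large.

Let first $w\ge3r_*$. The event $r_1\le r_*/2$ fails with probability at most $e^{-cn^{1/3}}$. On this event, condition on $r_1$. For $r_1\le r<r_*$, the symmetry of the $U_i$ shows that $\operatorname{mid}(r)$ has conditional mean at least $(1-br_*)/2$. For $r\ge r_*$, bound the minimum below by zero, and use the points in $\{|u|\le r_*,\,u_1\ge r_*/2\}$ for the maximum. The conditional mean is then at least
$$\tfrac12(1+br_*/2)\big(1-C/(nr_*^2)\big)\ge\tfrac12+br_*/8.$$
The radii below $r_*$ have weight at most $1/18$ in (14). So the bias is at least $cr_*$.

Let now $w<3r_*$, and put $t=1/\{20(1+2\pi nw^2)\}\ge cn^{-1/3}$. Add $t$ to all marks with $r_i^2\le r_1^2+2w^2$. Their expected number is at most $1+2\pi nw^2$, and each shift costs at most $2t$ in total variation. The law of the data therefore changes by at most $1/10$. By (14), the shift increases $m_4$ by at least $(1-e^{-1})t>t/2$ on every non-empty sample. Hence $\alpha=\mathbb P(|m_4-1/2|<t/4)$ satisfies $1-\alpha\ge\alpha-1/10$. The mean squared error is thus at least $ct^2$. □

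## 4. EXAMPLE WHEN THE FIELD HAS A RIDGE

Consider a parabolic ridge whose crest passes at distance $\rho$ from the origin. Moving the crest sideways by $\xi$ changes $B(0)$ by about $\rho\xi$. It leaves the maximum unchanged on every circle which crosses both crests. The most informative feature of the data is therefore affected only on small circles.

**Proof of the lower bound in Theorem 2.1(b).** Put
$$R=(n\log n)^{-1/(2\beta)},\qquad\xi=R^{\beta-1},\qquad\rho=n^{-2/5}\xi^{-3/5}.$$
Since $\beta>2$, we have $\xi\le\rho\le R$ for large $n$. Define
$$B_j(u)=1-b\big(u_1-\rho-j\xi\chi(u/R)\big)^2,\qquad j=0,1.$$
Then $B_1-B_0=bR^\beta G(u/R)$, where $G(v)=2(v_1-\rho/R)\chi(v)-(\xi/R)\chi(v)^2$. The derivatives of $G$ up to order $k+1$ are bounded uniformly in $n$. Both fields are thus admissible for a small fixed $b$.

For $l>1$ take $U=V=\emptyset$. For $l=1-by^2$ with $y\ge0$, take
$$U=\{|Y-\rho|<y-\xi\},\qquad V=\{|Y-\rho|\le y+\xi\}.$$
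These sets satisfy the condition of Lemma 3.1. We have $|\mathrm dl|=2by\,\mathrm dy$, and $V\setminus U$ is empty unless $y\le3\max\{r,\rho\}$.

For $r\le\rho$, we have $V=\{Y\ge\rho-y-\xi\}$ and $|V\setminus U|=f(\rho-y)$. By Lemma 3.2, the inner integral in $H$ is at most $C\rho\,\xi^{3/2}r^{-1/2}$.

For $\rho<r\le R$, the density of $Y$ is at least $1/(\pi r)$ on $(-r,r)$, so $|V|\ge cy/r$ for $y\le3r$. Also $|V\setminus U|\le f(\rho-y)+f(\rho+y)$. The inner integral is therefore at most $Cr\int f^2\le C\xi^2\log n$.

Consequently,
$$H\le Cn\big(\rho^{5/2}\xi^{3/2}+R^2\xi^2\log n+R^4\xi^2\big)\le C.$$
On the other hand,
$$|B_0(0)-B_1(0)|\ge2b\rho\xi=2b\,n^{-(3\beta-1)/(5\beta)}(\log n)^{-(\beta-1)/(5\beta)}.$$
Lemma 3.1 completes the proof of Theorem 2.1. □

## 5. CONCLUSIONS

For $\beta=2$ there are three distinct rates. Kernel averaging has error of order $n^{-1/3}$. The best distance-based estimator has error of order $n^{-4/9}$, and directions allow $n^{-1/2}$. With a non-random bandwidth, $m_4$ does not improve on the first rate even for an affine field, which is consistent with the small gains observed in [9]. Extrapolating ring maxima and minima to distance zero attains the second rate, and it needs no knowledge or smoothness of $\lambda$.

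For smoother fields the exponent of the slope tends to $2/3$ and that of the ridge tends to $3/5$. They cross at $3+\sqrt6$. The upper bound shows that no other local shape is harder by a power of $n$.

For $\beta\ge3+\sqrt6$ we have determined neither the power of the logarithm in the pointwise risk nor the exponent of the integrated risk. The estimator requires $\beta$ to be known. For $\beta>2$ it also uses a confidence interval for which we give no efficient algorithm.
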